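\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\se}{\sigma_\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\title{A Cram\'er--Rao Bound for Trained Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest generalization error of a two-layer network trained to near stationarity on noisy data. The width is proportional to the input dimension, the number $M$ of samples is proportional to the number $P$ of weights, and the labels come from a network of the same width, with noise of variance $\se^2$. When $\se^2P/M$ is small, the smallest error among nearly stationary points of bounded norm is asymptotic to $\se^2\min(M,P)/|M-P|$. No initialization and no amount of weight decay does better. The least squares estimator attains the Cram\'er--Rao value $\se^2P/M$ as soon as $M/P$ is large. For arbitrary targets and $M\le P$, every bounded network that fits below the noise level has error at least of order $\min(1,\se^2M/P)$, up to a logarithm. The classical Cram\'er--Rao bound cannot give such statements: for bounded activations, we show that unbiased estimators do not exist.
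\end{abstract}

\section{Introduction}

Neural networks are usually trained until the gradient of the loss is nearly zero. Which stationary point is reached depends on the algorithm and on its initialization, and the loss is not convex. It is therefore useful to have a benchmark for the generalization error that applies to all stationary points at once.

Seroussi and Zeitouni \cite{SZ} proposed Cram\'er--Rao (CR) bounds as benchmarks for nonlinear networks. Their Bayesian bounds concern the error averaged over a random target. For an individual target, they showed that an unbiased estimator has error at least $\se^2\operatorname{Rank}(I(\theta))/M$, where $I(\theta)$ is the Fisher matrix. They also found that for a nonlinear network with $N$ hidden units and $d$ inputs, this rank is asymptotic to $P=Nd$. However, trained networks are biased. It remained open whether the rank says anything about them, and whether the value $\se^2P/M$ can be reached.

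We answer both questions for two-layer networks. Our findings are the following.
\begin{enumerate}
\item Stationarity can replace unbiasedness. If $\se^2P/M$ is small, every nearly stationary network of bounded norm has error at least
\begin{equation}\label{curve}
\se^2\frac{P}{M-P}\quad(M>P),\qquad \se^2\frac{M}{P-M}\quad(M<P),
\end{equation}
to leading order, and both constants are sharp (Theorem \ref{main}). So even the best trained network has a double descent peak, located at the rank of the Fisher matrix.
\item For an arbitrary target and any noise level, the bound $\min(1,\se^2M/P)$ holds up to a logarithm for all bounded networks that fit below the noise level (Theorem \ref{any}).
\item For bounded activations there is no unbiased estimator, at any depth and sample size (Proposition \ref{none}).
\item Least squares has error asymptotic to $\se^2P/M$ as soon as $M/P$ is large (Theorem \ref{ls}).
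\end{enumerate}

A trained network depends on the noise in an uncontrolled way, and there are $\exp(\Theta(P))$ essentially different candidates. A direct union bound therefore loses the constant. We show that the networks with small error lie near a family of affine spaces whose log-cardinality is a small fraction of $P$. On each space the whitened empirical Fisher matrix obeys the Marchenko--Pastur law. Testing the gradient against one direction built from the score then gives \eqref{curve} by the Cauchy--Schwarz inequality.

\subsection{Related literature}
For linear regression, \eqref{curve} is the variance term of the double descent curve \cite{BHMM,HMRT}. Lower bounds for all interpolating linear predictors are due to Muthukumar et al.\ \cite{MVSS}, and distribution-free versions to Holzm\"uller \cite{H} and to Ghosh and Belkin \cite{GB}. These are the closest precedents for our results. Like the analyses of random features \cite{MM} and lazy training \cite{MZ}, they rely on features that are fixed before the labels are seen. For nonlinear models, Bubeck and Sellke \cite{BS} combined isoperimetry with covering numbers to bound from below the Lipschitz constant of an interpolator. The proof of Theorem \ref{any} adapts their scheme to the generalization error. The suggestion that the Fisher rank acts as an interpolation threshold is due to Seroussi and Zeitouni; it appears in the source file of \cite{SZ}.

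The Bayes error with $M\asymp d$ samples was predicted in \cite{CKZ} and established in \cite{CTBB}. For $M\asymp d^2$, the quadratic activation has been solved exactly \cite{Ma,Xu,Er}, and there are replica predictions for general activations \cite{Ba}. Uniform convergence of non-convex landscapes is known for $M\gtrsim P\log P$ \cite{MBM}, and local recovery guarantees for networks lose powers of the width \cite{Zh}. The spectrum of the tangent kernel at random weights with $M\asymp d^2$ is computed in \cite{BP}. To our knowledge, no sharp bound over all stationary points was available at extensive width for general activations.

We borrow the reduction of two-layer networks to Hermite tensors \cite{MoM}, and the use of a flattening to recognize the components of a tensor \cite{KP}. The obstruction that singular parameter values pose to unbiased estimation appears in \cite{LB,BE}.

\subsection{Organization}
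Section \ref{model} describes the model and Section \ref{results} states the bounds. Section \ref{perf} compares them with least squares. The proofs are in Section \ref{proofs}, and the results we quote are in Appendix \ref{back}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|_\op$, $\|\cdot\|_\HS$, $\|\cdot\|_*$ for the operator, Hilbert--Schmidt and nuclear norms. For functions of $x\sim\mathcal N(0,I_d)$, the $L^2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\bar f=f-\E f$. On $\R^M$ we use $\langle u,u'\rangle_M=M^{-1}\sum_nu_nu'_n$ and the associated norm $\|\cdot\|_M$. In these, a function stands for its values at the training inputs. The Marchenko--Pastur law with ratio $\gamma$ is $\rho_\gamma$. ``With high probability'' (whp) and $o(1)$ refer to $d\to\infty$ with all other parameters fixed.

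\section{Model and problem statement}\label{model}

\subsection{The learning model}
We observe $y_n=f^*(x_n)+\eps_n$ for $n\le M$, where $x_n\sim\mathcal N(0,I_d)$ and $\eps_n\sim\mathcal N(0,\se^2)$ are independent and $\se>0$. The predictor is a network
\[
f_\theta(x)=b+\sum_{j=1}^Na_j\sigma(w_j\cdot x),\qquad\theta=(a,W,b),
\]
where $W$ has rows $w_j$. The factors $d^{-1/2}$ and $N^{-1/2}$ of \cite{SZ} are absorbed in the weights. We fix $R>1$ and let
\[
\Theta_R=\{\theta:\ |a|\le R,\ \|W\|_\op\le R\}.
\]
The generalization error and the training loss are
\[
\cE(\theta)=\|f_\theta-f^*\|^2,\qquad L(\theta)=\tfrac12\|y-f_\theta\|_M^2 .
\]

\begin{assumption}\label{A1}
The activation $\sigma$ is $C^3$ and not affine, and $\sigma',\sigma'',\sigma'''$ are bounded. With $P=Nd$, we have $N/d\to\beta\in(0,\infty)$ and $M/P\to\alpha\in(0,\infty)$.
\end{assumption}

This covers tanh, the sigmoid, softplus and GELU. We set
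\[
s^2=\frac{\se^2}{\alpha},\qquad\Gamma(\alpha)=\frac{\min(\alpha,1)}{|\alpha-1|}.
\]
Thus $s^2$ is the limit of the CR bound $\se^2P/M$, and $\se^2\Gamma(\alpha)$ is the limit of \eqref{curve}.

\subsection{Teachers and trained networks}
\begin{assumption}\label{A2}
The target is $f^*=f_{\theta^*}$ for a deterministic $\theta^*\in\Theta_{R-1}$. With $u_i^*=w_i^*/|w_i^*|$, for some $v>0$ and every $t>0$,
\begin{gather*}
\max_i\big||w^*_i|-v\big|\to0,\qquad\max_{i\ne j}|u_i^*\cdot u_j^*|\le d^{-2/5},\\
\#\{i:\sqrt N|a_i^*|\le t\}\le(Rt+o(1))N .
\end{gather*}
\end{assumption}

The Gaussian networks of \cite{SZ} satisfy this almost surely for large $d$, if $R$ is large enough.

We call $\theta$ \emph{nearly stationary} if $\partial_bL(\theta)=0$ and
\begin{equation}\label{stat}
\|\nabla_WL(\theta)+\mu W\|_*\le s^{1.01}\quad\text{for some }\mu\ge0 .
\end{equation}
This includes all interpolators, and all critical points of the loss with any weight decay on $a$ and $W$. The tolerance cannot be raised to $Cs$ for a large constant $C$, because the teacher with a refitted intercept would then qualify, by Lemma \ref{unif}(b).

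\section{Main results}\label{results}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\eta\in(0,1/2)$. There is $s_0>0$, depending only on $\eta,R,\beta,v$ and $\sigma$, such that the following holds whp whenever $\alpha\ge\eta$ and $s\le s_0$.

(a) Every nearly stationary $\theta\in\Theta_R$ satisfies
\[
\cE(\theta)\ge(1-\eta)\,\se^2\min\{\Gamma(\alpha),1/\eta\}.
\]

(b) If $|\alpha-1|\ge\eta$, some $\theta\in\Theta_R$ is nearly stationary with $\mu=0$ and satisfies $\cE(\theta)\le(1+\eta)\se^2\Gamma(\alpha)$.
\end{theorem}

\begin{remark}
Two limits are covered. For fixed noise and large $\alpha$, we obtain the bound $\se^2P/M$ of \cite{SZ}, now for trained networks. For fixed $\alpha$ and small noise, we obtain the whole curve \eqref{curve}. At $\alpha=1$, the ratio $\cE/\se^2$ diverges as $\se\to0$.
\end{remark}

\begin{remark}
The bound holds for each teacher separately. It applies even to an algorithm that starts at the teacher and tunes $\mu$ on the test error, which no Bayesian bound does. It measures only the cost of fitting the noise. Without side information, an algorithm may do much worse, particularly when $M<P$.
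\end{remark}

\begin{remark}
If $\sigma'$ is even, as for tanh and the sigmoid, the proof of (a) does not use $\partial_bL=0$. Part (a) then applies to the intercept-free model of \cite{SZ}. We do not treat deeper networks, non-smooth activations or unbounded weights, and Theorem \ref{main} requires equal widths for student and teacher.
\end{remark}

\subsection{Arbitrary targets}
The next bound needs neither a teacher network nor small noise. In particular, it covers students that are wider than the teacher.

\begin{theorem}\label{any}
Let Assumption \ref{A1} hold with $\alpha\le1$, let $f^*$ be any deterministic square integrable function, and let $\eta\in(0,1)$. Put $\omega=\min(1,\se^2\alpha)$. There is $c>0$, depending only on $\eta,R,\beta$ and $\sigma$, such that whp every $\theta\in\Theta_R$ with $\|y-f_\theta\|_M^2\le(1-\eta)\se^2$ satisfies
\[
\cE(\theta)\ge\frac{c\,\omega}{\log(2/\omega)} .
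\]
\end{theorem}

Thus a bounded two-layer network cannot interpolate noisy data with vanishing error when $P$ is proportional to $M$, whatever features it learns. Up to the logarithm, which does not depend on $d$, the rate is that of linear predictors \cite{MVSS,GB}.

\subsection{Unbiased estimators}
In this subsection, $f_\theta$ is an intercept-free network as in \cite{SZ}, with any number of hidden layers of any finite widths.

\begin{proposition}\label{none}
Let $\sigma$ be bounded, continuous and not constant. For every $M$, there is no estimator $\hat f$ such that $\E_\theta\|\hat f\|^2<\infty$ and $\E_\theta\hat f=f_\theta$ for almost every $\theta$.
\end{proposition}

\section{Performance evaluation}\label{perf}

The network in Theorem \ref{main}(b) is constructed with knowledge of the teacher. For large $\alpha$, the bound is also attained by an estimator that uses only the data.

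\begin{theorem}\label{ls}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $\se,\eta>0$. There is $\alpha_0$ such that for $\alpha\ge\alpha_0$, whp every minimizer $\hat\theta$ of $L$ over $\Theta_R$ satisfies
\[
(1-\eta)\,\se^2\frac PM\le\cE(\hat\theta)\le(1+\eta)\,\se^2\frac PM .
\]
\end{theorem}

So a large constant number of samples per weight suffices for CR efficiency, with no logarithmic factor. We make no claim about the cost of computing $\hat\theta$.

\section{Proof of the main theorems}\label{proofs}

Unless stated otherwise, constants $C,c>0$ depend only on $\eta,R,\beta,v$ and $\sigma$. The letter $e$ denotes a small error level that does not depend on $d$, and $\Theta(e)=\{\theta\in\Theta_R:\cE(\theta)\le e\}$. We write $h=f_\theta-f^*$, so the residual is $\eps-h$.

For $V\in\R^{N\times d}$ with rows $v_j$, let $T_\theta V=T_{a,W}V$ be the function $\sum_ja_j\sigma'(w_j\cdot x)\,v_j\cdot x$ minus its mean. If $\partial_bL=0$, or if $\sigma'$ is even so that this mean vanishes, then
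\begin{equation}\label{grad}
\Tr(V^T\nabla_WL)=-\langle\eps-h,T_\theta V\rangle_M .
\end{equation}

We use three lemmas, which are proved in Section \ref{aux}. The first concerns the norm
\[
\tn g=\|g\|+\min(1,\sqrt\alpha)\|g\|_M+s^{-1}|\langle\eps,g\rangle_M| .
\]

\begin{lemma}\label{unif}
Fix $\delta\in(0,1/2]$. Whp the following hold for all $\theta,\theta'\in\Theta_{2R}$ with $|a-a'|+\|W-W'\|_\op\le\delta$, and all $V$ with $\|V\|_\op\le1$.

(a) $\tn{\bar f_\theta-\bar f_{\theta'}}\le C\delta\log(1/\delta)$.

(b) $\tn{T_{\theta^*}V}\le C$.

(c) If $\max_j|a_j|\le A/\sqrt N$, then $\tn{T_{a,W}V}\le CA$ and
\[
\tn{(T_{a,W'}-T_{a,W})V}\le CA\delta\log(1/\delta).
\]
\end{lemma}

Write $w_j=r_ju_j$ with $r_j\ge0$ and $|u_j|=1$. Let $c_k(r)$ be the coefficient of $z\mapsto\sigma(rz)$ on the $k$th orthonormal Hermite polynomial. Since $\sigma$ is not a polynomial, we can fix $k\ge22$ with $c_k(v)\ne0$. Three integrations by parts give $|c_k(r)|\le Cr^3$. Put $\kappa_j=a_jc_k(r_j)$. The degree $k$ Hermite component of $f_\theta$ corresponds isometrically to the tensor
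\[
\mathcal T=\sum_j\kappa_ju_j^{\otimes k}.
\]
Let $C_0$ be a large constant. For $\theta\in\Theta_R$ and $S\subset\{1,\dots,N\}$, we call $(\theta,S)$ \emph{$\lambda$-regular} if $|S|\ge(1-C_0\lambda)N$ and, for distinct $i,j\in S$,
\[
r_j\ge\lambda,\qquad|\kappa_j|\ge\frac{\lambda}{C_0\sqrt N},\qquad|a_j|\le\frac1{\lambda\sqrt N},\qquad|u_i\cdot u_j|\le\lambda .
\]

\begin{lemma}\label{cells}
Let $e$ be small, $e^{1/40}\le\lambda\le e^{1/4000}$ and $\delta=\sqrt e\,\lambda^{-3}$. For large $d$, the set $\Theta(e)$ has a non-random partition into at most $\exp(\sqrt\lambda P)$ cells with the following properties. Each cell has a set $S$ such that $(\theta,S)$ is $\lambda$-regular for all its members $\theta$. Any two members satisfy
\begin{gather*}
\|W-W'\|_\op\le\delta,\qquad\|(W-W')_{S^c}\|_\op\le e,\qquad\max_j|r_j-r_j'|\le e,\\
|a-a'|\le1/d,\qquad|\E(f_\theta-f_{\theta'})|\le e,
\end{gather*}
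where a set used as a subscript selects rows.
\end{lemma}

For a $\lambda$-regular pair, let $\mathcal V$ be the space of matrices with $v_j=0$ for $j\notin S$ and $v_j\perp w_j$ for $j\in S$. Its dimension is $p=|S|(d-1)$.

\begin{lemma}\label{fisher}
Let $\lambda$ be small and $(\theta,S)$ be a non-random $\lambda$-regular pair.

(a) For $V\in\mathcal V$, we have $\|V\|_\HS\le C\lambda^{-1}\sqrt N\|T_\theta V\|$.

(b) Let $\xi=(\xi_1,\dots,\xi_p)$ be an $L^2$-orthonormal basis of $T_\theta\mathcal V$, and let $\Sigma=M^{-1}\sum_n\xi(x_n)\xi(x_n)^T$. Let $F$ be Lipschitz with bounded variation, and let $t>0$. For large $d$, uniformly in the pair,
\[
\mathbb P\Big(\Big|\tfrac1p\Tr F(\Sigma)-\int F\,d\rho_{p/M}\Big|>t\Big)\le\exp(-c'M),
\]
where $c'>0$ depends only on $F$ and $t$.
\end{lemma}

\subsection{Proof of Theorem \ref{main}(a)}
Let $\Gamma_\eta=\min(\Gamma(\alpha),1/\eta)$. For $\alpha\ge\eta$ we have $\eta^2\le\alpha\Gamma_\eta\le2/\eta$. Set
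\[
e=(1-\eta)\se^2\Gamma_\eta,\qquad\lambda=e^{1/4000},\qquad\delta=\sqrt e\,\lambda^{-3},
\]
so that $cs^2\le e\le Cs^2$. We show that whp no $\theta\in\Theta(e)$ is nearly stationary. In each cell of a partition we fix a non-random member $\theta^0$, and write $h^0=f_{\theta^0}-f^*$.

\paragraph{A rough bound on the training set.}
First apply Lemma \ref{cells} with $e^{1/40}$ in place of $\lambda$. This gives at most $\exp(e^{1/80}P)$ cells. Each $h^0$ is $C$-Lipschitz, so Bernstein's inequality gives
\[
\mathbb P\big(\|h^0\|_M^2>e+e^{1/200}\big)\le2\exp(-ce^{1/100}M).
\]
A union bound and Lemma \ref{unif}(a) show that whp
\begin{equation}\label{rough}
\sup_{\theta\in\Theta(e)}\|h\|_M\le2e^{1/400}=2\lambda^{10}.
\end{equation}
From now on we use the partition associated with $\lambda$. In a given cell, $\mathcal V,\xi,\Sigma$ and $T^0=T_{\theta^0}$ refer to the pair $(\theta^0,S)$.

\paragraph{Linearization in a cell.}
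Let $\theta$ be in the cell, and let $B$ be the orthogonal projection of $W-W^0$ on $\mathcal V$. For $j\in S$,
\[
2(w_j-w_j^0)\cdot w_j^0=r_j^2-(r_j^0)^2-|w_j-w_j^0|^2=O(\delta^2).
\]
Hence $\|W-W^0-B\|_\op\le C\delta^2\lambda^{-2}$ and $\|B\|_\op\le2\delta$. Moreover,
\begin{equation}\label{taylor}
\bar f_{a^0,W^0+B}-\bar f_{\theta^0}-T^0B=\int_0^1(T_{a^0,W^0+tB}-T^0)B\,dt .
\end{equation}
The right side involves only units in $S$, so Lemma \ref{unif}(c) applies with $A=1/\lambda$. Together with Lemma \ref{unif}(a), this gives, whp and for all $\theta\in\Theta(e)$,
\begin{equation}\label{lin}
h=h^0+T^0B+\varrho,\qquad\tn\varrho\le e^{9/10}.
\end{equation}

\paragraph{The test direction.}
Let $\phi(t)=\max(t,t_0)^{-2}$ and $F(t)=t\phi(t)$. As $t_0\downarrow0$, the integral $\int Fd\rho_{1/\alpha}$ increases to $\alpha\Gamma(\alpha)$, by \eqref{inv}. The map $\gamma\mapsto\rho_\gamma$ is weakly continuous on $[0,\infty)$, with $\rho_0$ the point mass at $1$. By Dini's theorem we can therefore fix $t_0=t_0(\eta)\le1$ such that
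\begin{equation}\label{dini}
\int F\,d\rho_{1/\alpha}\ge(1-\eta/4)\,\alpha\Gamma_\eta\qquad\text{for all }\alpha\ge\eta .
\end{equation}
Given a cell and a vector $\eps'\in\R^M$, define
\[
\zeta=\frac1M\sum_n\eps_n'\xi(x_n),\qquad z=\phi(\Sigma)\zeta,\qquad Q=\zeta^T\phi(\Sigma)\zeta .
\]
Let $V\in\mathcal V$ be the matrix with $T^0V=\xi\cdot z$. Since $t^2\phi\le1$ and $t\phi\le1/t_0$,
\begin{equation}\label{Q}
\langle\eps',T^0V\rangle_M=Q,\qquad|\Sigma z|^2\le Q,\qquad\|T^0V\|_M^2\le Q/t_0 .
\end{equation}
In particular $Q\le\|\eps'\|_M^2/t_0$. The linear functional
\[
\Lambda(g)=\langle g,\xi\cdot z\rangle_M-\langle g,\xi\cdot\Sigma z\rangle
\]
vanishes on $T^0\mathcal V$ and satisfies $|\Lambda(g)|\le C(\|g\|_M+\|g\|)\sqrt Q$.

Call $\eps'$ \emph{good} for the cell if
\[
(1-\eta/2)\se^2\Gamma_\eta\le Q\le Cs^2,\qquad\|V\|_\op\le Cs/\lambda,\qquad|\Lambda(h^0)|\le\lambda s^2 .
\]
We claim that whp over the inputs, for every cell, a vector $\eps'\sim\mathcal N(0,\se^2I_M)$ is good with probability at least $1/2$. We check the three conditions in turn.
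\begin{itemize}
\item Given the inputs, $Q$ has mean $\se^2M^{-1}\Tr F(\Sigma)$ and variance $o(1)$. For small $\lambda$ we have $2\sqrt\lambda P<c'M$, so the estimate of Lemma \ref{fisher}(b) holds in all cells at once. Since $p/P\ge1-C\lambda$, the first condition follows from \eqref{dini}.
\item The Gaussian vector $z$ has covariance at most $C\se^2/M$ times the identity. By Lemma \ref{fisher}(a), the covariance of $V$ is dominated by that of a matrix with independent entries of variance $C\se^2N/(M\lambda^2)$. Thus $\E\|V\|_\op\le Cs/\lambda$, and Markov's inequality applies.
\item By \eqref{rough}, $\Lambda(h^0)$ is a linear function of $\eps'$ with norm $O(M^{-1/2})$.
\end{itemize}

The actual noise need not be good for every cell. However, Gaussian isoperimetry puts it within Euclidean distance $2\se\lambda^{1/4}\sqrt P$ of the good set of a given cell, except with probability $\exp(-2\sqrt\lambda P)$. So whp every cell has a good $\eps'$ with
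\begin{equation}\label{near}
\|\eps-\eps'\|_M\le3\lambda^{1/4}s .
\end{equation}
We use the quantities $z,V,Q,\Lambda$ of this $\eps'$.

\paragraph{Use of stationarity.}
Suppose that a member $\theta$ of the cell is nearly stationary. We first bound $\mu$. Test \eqref{stat} against the matrix that equals $W$ on the rows in $S$ and vanishes elsewhere. By \eqref{grad}, \eqref{rough} and Lemma \ref{unif}(c),
\[
\mu\lambda^2N/2\le Cs^{1.01}+C\lambda^{-1}(s+\lambda^{10}),
\]
so $\mu N\le C\lambda^7$. Next test \eqref{stat} against $V$. Since $\Tr(V^TW^0)=0$,
\begin{equation}\label{test}
|\langle\eps-h,T_\theta V\rangle_M|\le(s^{1.01}+\mu N\delta)\|V\|_\op\le C\lambda s^2 .
\end{equation}
By \eqref{Q} and the definition of $\Lambda$,
\begin{align*}
Q={}&\langle\eps'-\eps,T^0V\rangle_M+\langle\eps-h,T_\theta V\rangle_M+\langle\eps-h,(T^0-T_\theta)V\rangle_M\\
&+\Lambda(h)+\langle h,\xi\cdot\Sigma z\rangle .
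\end{align*}
The first term is at most $C\lambda^{1/4}s^2$ by \eqref{near}, and the second is bounded in \eqref{test}. In the third, replacing $a$ by $a^0$ costs $o(1)$. By Lemma \ref{unif}(c) and \eqref{rough}, that term is then at most
\[
C(s+\lambda^{10})\cdot\lambda^{-1}\delta\log(1/\delta)\cdot s/\lambda\le C\lambda s^2 .
\]
By \eqref{lin}, the fourth term is $\Lambda(h^0)+\Lambda(\varrho)\le C\lambda s^2$. The last is at most $\sqrt{eQ}$, by the Cauchy--Schwarz inequality and \eqref{Q}. Hence
\[
Q-\sqrt{eQ}\le C\lambda^{1/4}s^2 .
\]
On the other hand, $Q\ge e(1-\eta/2)/(1-\eta)$, so the left side is at least $cs^2$. This is a contradiction when $s_0$, and hence $\lambda$, is small. \qed

\subsection{Proof of Theorem \ref{main}(b)}\label{converse}
Take $\lambda=s^{1/10}$ and $S=\{j:\lambda\le\sqrt N|a_j^*|\le1/\lambda\}$. Then $(\theta^*,S)$ is $\lambda$-regular, and $p/M$ stays away from $1$. Choose $t_0=t_0(\eta)$ so that $\rho_{p/M}$ has no mass in $(0,2t_0)$. Define $z$ and $Q$ as above, for this pair and for $\eps'=\eps$. By Lemma \ref{fisher}(b) and \eqref{inv}, whp $Q\le(1+\eta/2)\se^2\Gamma(\alpha)$.

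Let $B\in\mathcal V$ satisfy $T_{\theta^*}B=\xi\cdot\Sigma z$. Let $\theta^\dagger=(a^*,W^*+B,b)$, where $b$ is chosen so that $\partial_bL=0$. The covariance bound used for $V$, with Gaussian concentration, gives $\|B\|_\op\le Cs^{0.9}$ whp. In particular $\theta^\dagger\in\Theta_R$.

On the training set, $\eps-T_{\theta^*}B=H\eps$, where $H$ is a symmetric matrix that depends only on the inputs. It is the function $1-t^2\phi(t)$ of the matrix $(\xi(x_n)\cdot\xi(x_m)/M)_{n,m}$. Thus $0\preceq H\preceq I$, and $I-H$ has rank at most $P$, so that $\|T_{\theta^*}B\|_M\le2s$ whp. By Lemma \ref{fisher}(b), whp
\[
\dim\ker H\ge\min(M,P)-C\lambda P .
\]
By \eqref{taylor} and Lemma \ref{unif}(c), $\bar h-T_{\theta^*}B$ has $\tn\cdot$-norm at most $s^{1.6}$. Since $\langle1,H\eps\rangle_M=o(1)$, the choice of $b$ gives $|\E h|\le Cs^{1.6}$. So $h=T_{\theta^*}B+\varrho$ with $\tn\varrho\le Cs^{1.6}$, and
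\[
\cE(\theta^\dagger)\le(\sqrt Q+Cs^{1.6})^2\le(1+\eta)\se^2\Gamma(\alpha).
\]

It remains to bound the gradient. For $\|U\|_\op\le1$,
\begin{align*}
\langle\eps-h,T_{\theta^\dagger}U\rangle_M={}&\langle H\eps,T_{\theta^*}U\rangle_M-\langle\varrho,T_{\theta^*}U\rangle_M\\
&+\langle\eps-h,(T_{\theta^\dagger}-T_{\theta^*})U\rangle_M .
\end{align*}
By Lemma \ref{unif}(b,c), the last two terms are $O(s^{1.6})$. The vectors $T_{\theta^*}U\in\R^M$ span a space of dimension at most $\min(M,P)$ that contains $\ker H$. The projection of $H\eps$ on this space is orthogonal to $\ker H$, so it lies in a subspace of dimension at most $C\lambda P$ that depends only on the inputs. Its $\|\cdot\|_M$-norm is therefore at most $C\sqrt\lambda\,s$ whp. By Lemma \ref{unif}(b) and \eqref{grad}, $\|\nabla_WL(\theta^\dagger)\|_*\le Cs^{1.05}\le s^{1.01}$. \qed

\subsection{Proof of Theorem \ref{ls}}
Here constants may also depend on $\se$, so that $1/\alpha\le Cs^2$. Fix a small $\vartheta>0$. For large $\alpha$, the network $\theta^\dagger$ of Section \ref{converse} satisfies
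\[
2L(\theta^\dagger)=\|H\eps\|_M^2+O(s^{2.6})\le\|\eps\|_M^2-(1-\vartheta)s^2
\]
whp. Hence the error $h$ of any minimizer satisfies
\begin{equation}\label{basic}
\|h\|_M^2-2\langle\eps,h\rangle_M\le-(1-\vartheta)s^2 .
\end{equation}

We claim that there is $e_0>0$, independent of $\alpha$, such that for each $e\in[s^2,2e_0]$, whp all $\theta\in\Theta(e)$ satisfy
\begin{equation}\label{iso}
\langle\eps,h\rangle_M\le s\|h\|_M+\vartheta e,\qquad\big|\|h\|_M^2-\|h\|^2\big|\le\vartheta e .
\end{equation}
Use the cells for $\lambda=e^{1/4000}$, and put $\ell=\log(1/e)$. The decomposition \eqref{lin} holds at any small level $e$.

We start with the second bound. By Lemma \ref{unif}(a), it suffices to treat $h^0+D$, where $D=\bar f_\theta-\bar f_{\theta^0}$ and $\theta$ runs over an $e$-net of the cell. There are at most $\exp(C\ell P)$ such functions in all. Since $h^0$ is $C$-Lipschitz and $\|h^0\|^2\le e$, H\"older's inequality with exponents $\ell/(\ell-1)$ and $\ell$ gives
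\[
\E|h^0|^{2m}\le e(Cm\ell)^m,\qquad m\ge2 .
\]
By \eqref{first} below, $D$ has subgaussian norm at most $C\delta$. Therefore
\[
\E|2h^0D+D^2|^m\le\sqrt e\,(Cm\ell\delta)^m .
\]
Apply Bernstein's inequality and a union bound, using $P/M\le Ce$. The empirical means of $(h^0)^2$ deviate by at most $C\ell\lambda^{1/4}e$, and those of $2h^0D+D^2$ by at most $C\ell^2\delta e^{3/4}$. This gives the second bound in \eqref{iso}.

For the first bound, the span of $h^0$ and $T^0\mathcal V$ has dimension at most $P+1$. By Gaussian concentration, the projection of $\eps$ on it has $\|\cdot\|_M$-norm at most $(1+3\lambda^{1/4})s$, in all cells at once. The bound now follows from \eqref{lin} and $\|h\|_M\le2\sqrt e$.

Next we show that minimizers belong to $\Theta(e_0)$ when $\alpha$ is large. For a minimizer, $\E h=\langle1,\eps-\bar h\rangle_M$ is bounded by a constant. Take a net of fixed small mesh for $(a,W,\E h)$. Bernstein's inequality on this net and Lemma \ref{unif}(a) show that $|\|h\|_M^2-\|h\|^2|$ and $|\langle\eps,h\rangle_M|$ are uniformly at most $e_0/4$ for large $\alpha$. Then \eqref{basic} gives $\|h\|^2\le e_0$.

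Finally, \eqref{iso} holds simultaneously at the finitely many levels $2^ms^2\le2e_0$, $m\ge0$. Take the smallest such level $e\ge\|h\|^2$. By \eqref{basic} and \eqref{iso}, $(\|h\|_M-s)^2\le3\vartheta e$. Thus
\[
\big|\|h\|-s\big|\le3\sqrt{\vartheta e}\le5\sqrt\vartheta\max(\|h\|,s),
\]
and the theorem follows by taking $\vartheta$ small. \qed

\subsection{Proof of Theorem \ref{any}}
Let $e=c\omega/\log(2/\omega)$. Then $e\log(1/e)\le c''\omega$, where $c''\to0$ as $c\to0$. We may assume that $\Theta(e)$ is not empty. Fix $\theta^0\in\Theta(e)$ and an $e$-net of $\Theta(e)$ for the distance $|a-a'|+\|W-W'\|_\op$, of size at most $(C/e)^{CP}$.

\paragraph{A decomposition.}
For a net point $\theta'$, the function $g=\bar f_{\theta'}-\bar f_{\theta^0}$ is a centered network with $2N$ units, and $\|g\|\le2\sqrt e$. Let $\tau_0$ be small, depending on $e$ and $\se$ but not on $d$. Among the levels $\tau=\tau_0^{2^m}$ with $0\le m\le2R^2/e^2+1$, there is one for which the units with $\tau^2<|a_j|\le\tau$ satisfy $\sum a_j^2\le e^2$. Let $g_3$ be their centered contribution. Let $g_2$ be the contribution of the units with $|a_j|\le\tau^2$, minus its projection on affine functions. Put $g_1=g-g_2-g_3$.

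We have $|\nabla g_2|\le C$ and $\|\nabla^2g_2\|_\op\le C\tau^2$. For a unit vector $u$, the function $\E[g_2\mid u\cdot x]$ is orthogonal to affine functions and has second derivative at most $C\tau^2$. Its $L^2$ norm is thus at most $C\tau^2$. The units with $|a_j|>\tau$ have $\sum|a_j|\le C/\tau$, so $|\langle g_1,g_2\rangle|\le C\tau\le e$. Since $\|g_3\|\le Ce$, it follows that $\|g_1\|^2+\|g_2\|^2\le11e$.

The functions $g_1$ are $C$-Lipschitz and are described by $O(d)$ bounded parameters. A net of size $\exp(O(d\log d))$ and Bernstein's inequality give $\|g_1\|_M^2\le12e$ whp, for all of them.

For $g_2$, use Chatterjee's inequality if $\|g_2\|^2\ge\tau_0$, and Chebyshev's inequality otherwise. For small $\tau_0$, both give
\begin{equation}\label{tail}
\mathbb P(|g_2(x)|>\eta\se/16)\le3\exp(-c_2\se^2/e),
\end{equation}
with $c_2=c_2(\eta)>0$.

\paragraph{Counting large values.}
There is $c_1=c_1(\eta)>0$ such that whp, setting any $c_1M$ coordinates of $\eps$ to zero leaves a vector of $\|\cdot\|_M$-norm at least $(1-\eta/4)\se$. Suppose that $\theta\in\Theta(e)$ satisfies $\|\eps-h\|_M^2\le(1-\eta)\se^2$. Then $|h(x_n)|>\eta\se/8$ for more than $c_1M$ samples. With $\theta'$ the nearest net point, write
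\[
h=(f_{\theta^0}-f^*)+\E(f_\theta-f_{\theta^0})+(\bar f_\theta-\bar f_{\theta'})+g_3+g_1+g_2 .
\]
The first term is a fixed function. Whp it exceeds $\eta\se/32$ in absolute value on at most $CeM/\se^2$ samples. By Lemma \ref{unif}(a), the next four terms have total $\|\cdot\|_M$-norm at most
\[
C\sqrt e+C\alpha^{-1/2}e\log(1/e)\le C\sqrt{c''}\,\se .
\]
For small $c$, we conclude that $|g_2(x_n)|>\eta\se/16$ on at least $c_1M/2$ samples. By \eqref{tail}, the probability that this happens for some net point is at most
\[
(C/e)^{CP}\,2^M\big(3\exp(-c_2\se^2/e)\big)^{c_1M/2}.
\]
This tends to zero for small $c$, because $\se^2\alpha/e\ge\log(1/e)/c''$. \qed

\subsection{Proof of Proposition \ref{none}}
Suppose that $\hat f$ is such an estimator. Scaling the last layer by $t$ produces the network $tf_\theta$. By Fubini's theorem, for almost every $\theta$, the hypotheses hold at $tf_\theta$ for almost every $t$.

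Let $\E_0$ refer to the target $0$, and let $\mathcal L_t$ be the likelihood ratio of $tf_\theta$ to this target. Since $f_\theta$ is bounded, $\mathcal L_t+\mathcal L_{-t}$ is bounded below by a positive constant, so $\E_0\|\hat f\|^2<\infty$. Also $t\mapsto\mathcal L_t$ is differentiable in $L^2$. Hence $\E_0[\hat f\mathcal L_t]=tf_\theta$ for all $t$. Differentiating at $t=0$ gives
\[
g=\E_0[\hat f\,\mathcal S(g)],\qquad\mathcal S(g)=\se^{-2}\sum_ny_ng(x_n),
\]
for $g=f_\theta$. Since $\E_0\mathcal S(g)^2=M\|g\|^2/\se^2$, this identity extends to the closed span $\mathcal H$ of all networks. For orthonormal $g_1,\dots,g_D\in\mathcal H$,
\[
D=\sum_m\E_0[\langle\hat f,g_m\rangle\mathcal S(g_m)]\le\big(\E_0\|\hat f\|^2\cdot DM/\se^2\big)^{1/2}.
\]
So $\mathcal H$ is finite dimensional, and therefore consists of bounded continuous functions.

The map $g\mapsto g(\cdot/2)$ preserves $\mathcal H$ and is an isometry for the supremum norm. Its powers therefore converge to the identity along a subsequence. But $g(2^{-m}x)\to g(0)$, so every network is constant. This is false: if $g$ is continuous and not constant, then so is $\sigma(wg)$ for some $w\in\R$, and this step can be repeated in every layer. \qed

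\subsection{The auxiliary lemmas}\label{aux}

\begin{proof}[Proof of Lemma \ref{unif}]
Whp all inputs lie in the ball $\mathcal B=\{|x|\le2\sqrt d\}$. Let $\|g\|_\psi$ be the subgaussian norm of $g$ minus its mean, under the Gaussian law conditioned on $\mathcal B$. For the functions considered here, conditioning changes means and $L^2$ norms by $o(1)$, uniformly. It increases subgaussian norms by at most a constant factor.

\emph{First differences.} Let $D=\sum_ja_j\sigma'(w_j\cdot x)\,v_j\cdot x$ with $|a|\le1$ and $\|V\|_\op\le1$. Fix $t\in\R$ and a small constant $c_3$. Write $D=D'+D''$, where $D'$ collects the units with $|ta_j|>c_3$.

We have $|D'|\le C\Phi$, where $\Phi$ is the sum of $|a_j||v_j\cdot x|$ over these units. The function $\Phi$ is $1$-Lipschitz and has mean at most $|t|/c_3$. Hence $\E\exp(2t(D'-\E D'))\le\exp(Ct^2)$.

For the other units, $|\nabla D''|^2\le C+C\sum a_j^2(v_j\cdot x)^2$. This quadratic form has trace at most $1$ and operator norm at most $c_3^2/t^2$. For small $c_3$, the Maurey--Pisier inequality gives the same bound for $D''$. By the Cauchy--Schwarz inequality, $D-\E D$ has subgaussian norm at most $C$. Since $f_\theta$ is $C|a|$-Lipschitz in $x$, integration along a segment gives
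\begin{equation}\label{first}
\begin{gathered}
\|T_{a,W}V\|_\psi\le C|a|\|V\|_\op,\\
\|f_\theta-f_{\theta'}\|_\psi\le C(|a-a'|+\|W-W'\|_\op).
\end{gathered}
\end{equation}
Both bounds also hold without conditioning.

\emph{Second differences.} By homogeneity, assume $\max|a_j|\le N^{-1/2}$. We show that for $\|W-W'\|_\op\le\delta\le1/2$ and $\|V\|_\op\le1$,
\begin{equation}\label{second}
\|(T_{a,W'}-T_{a,W})V\|_\psi\le C\delta K,\qquad K=2\sqrt{\log(1/\delta)} .
\end{equation}
Let $g=\sigma'(W'x)-\sigma'(Wx)$. On $\mathcal B$, both $g$ and $\sigma''(W'x)-\sigma''(Wx)$ have length at most $C\delta\sqrt N$. Write $Vx=q^1+q^2$, where $q^1$ is the projection of $Vx$ on $[-K,K]^N$, and let $D_m=\sum_ja_jg_jq_j^m$. The product rule gives $|\nabla D_1|\le C\delta K$ on $\mathcal B$, so $\|D_1\|_\psi\le C\delta K$.

The function $\Phi=|q^2|$ is convex and $1$-Lipschitz, and
\[
\E\Phi\le\sqrt N\exp(-K^2/4)=\delta\sqrt N .
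\]
On $\mathcal B$ we have $|D_2|\le C\delta\Phi$ and $|\nabla D_2|\le C(\delta+\Phi/\sqrt N)$. So on the convex set $\mathcal B\cap\{\Phi\le2\delta\sqrt N\}$, the function $D_2$ is $C\delta$-Lipschitz and bounded by $C\delta^2\sqrt N$. Extend it to a function $\tilde D$ on $\R^d$ with the same two bounds. Then $|D_2-\tilde D|\le C\delta(\Phi-\E\Phi)_+$ on $\mathcal B$. Gaussian concentration for $\tilde D$ and $\Phi$ proves \eqref{second}.

\emph{Chaining.} By \eqref{first} and \eqref{second}, each class of functions in the lemma, with $A=1$, has a $u$-net for $\|\cdot\|_\psi$ of size at most $(C/u)^{CP}$. Let $\nu$ be the bound on its radius given by \eqref{first} or \eqref{second}. For a fixed unit vector $o\in\R^M$, Dudley's inequality bounds $\sum_no_ng(x_n)$, uniformly over the centered class, by
\[
C\nu\big(\sqrt{P\log(C/\nu)}+t\big),
\]
except with probability $2\exp(-t^2)$. Taking $o=\eps/|\eps|$ and $t=\sqrt P$ bounds $\langle\eps,g\rangle_M$. Taking $t=2\sqrt M$ and a union bound over a $1/2$-net of the sphere bounds $\|g\|_M$.
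\end{proof}

\begin{proof}[Proof of Lemma \ref{cells}]
Let $\tau=e^{1/40}$, $\theta\in\Theta(e)$ and $q_{ji}=u_j\cdot u_i^*$. Then $|\mathcal T-\mathcal T^*|^2\le e$ and $\sum_iq_{ji}^2\le C$. For $m\ge3$, the Gram matrix of the tensors $(u_i^*)^{\otimes m}$ is $I+o(1)$ in operator norm. Also, for any tensors $Y_j$,
\begin{equation}\label{frame}
\Big|\sum_jw_j\otimes Y_j\Big|^2\le R^2\sum_j|Y_j|^2 .
\end{equation}

\emph{Most units are aligned with a teacher unit.} Let $\Pi^*$ be the projection on the span of the $(u_i^*)^{\otimes3}$. Let $\Pi_r$ be the projection on the span of those $u_j^{\otimes3}$ with $r_j>r$. By \eqref{frame}, the units with $r_j\le r$ contribute to $\mathcal T$ a tensor of squared norm at most $Cr^4$. Applying $I-\Pi_r$ to the first three factors of $\mathcal T-\mathcal T^*$ gives
\[
\sum_i(\kappa_i^*)^2\,|(I-\Pi_r)(u_i^*)^{\otimes3}|^2\le C(e+r^4).
\]
Assumption \ref{A2} with $t=(e+r^4)^{1/3}$ then yields
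\[
N-\Tr(\Pi^*\Pi_r)\le C(e+r^4)^{1/3}N .
\]
With $r=\tau^3$, this bounds the rank of $\Pi_r$ from below, and shows that at most $C\tau^4N$ units have $r_j\le\tau^3$. With $r=0$, it gives $\Tr(\Pi_0(I-\Pi^*))\le Ce^{1/3}N$, because $\Pi_0$ has rank at most $N$. By \eqref{frame},
\[
\sum_jr_j^2\,|(I-\Pi^*)u_j^{\otimes3}|^2\le Ce^{1/3}N .
\]
So apart from at most $C\tau^4N$ \emph{exceptional} units, $|(I-\Pi^*)u_j^{\otimes3}|^2\le\tau^2/2$. This means that $\sum_iq_{ji}^6\ge1-\tau^2/2-o(1)$.

For fixed $t>0$, boundedly many $i$ have $|q_{ji}|>t$. The corresponding $u_i^*$ are nearly orthonormal, so these $q_{ji}^2$ sum to at most $1+o(1)$. The other $i$ contribute at most $Ct^4$ to $\sum_iq_{ji}^6$. Hence $\max_iq_{ji}^4\ge1-\tau^2/2-o(1)$. So for a non-exceptional $j$ there is exactly one index $i=\pi(j)$ with $|q_{ji}|>\tau$.

\emph{The alignment is precise and one-to-one.} Discard the indices $i$ for which $|q_{ji}|>\tau$ for some exceptional $j$. There are at most $C\tau^2N$ of them. For the others, put
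\[
Z_i=\sum_{j:\pi(j)=i}\kappa_jq_{ji}^{k-1}u_j-\kappa_i^*u_i^* .
\]
Contract $\mathcal T-\mathcal T^*$ with $(u_i^*)^{\otimes(k-1)}$. The squared lengths of the resulting vectors sum to at most $2e$. These vectors differ from $Z_i$ by the student and teacher terms whose overlap with $u_i^*$ is at most $\tau$. By \eqref{frame}, the squared lengths of the differences sum to at most $C\tau^{2k-4}\le Ce$. Thus $\sum_i|Z_i|^2\le Ce$.

It follows that all but $C\lambda N$ indices $i$ satisfy $|Z_i|^2\le e/(\lambda N)$ and $|\kappa_i^*|\ge c\lambda/\sqrt N$. For these, $|Z_i|\le|\kappa_i^*|/2$, so $\pi^{-1}(i)$ is not empty. The student has only $N$ units, so all but $C\lambda N$ of these preimages are singletons $\{j\}$. Let $S$ be the set of such $j$ with $|a_j|\le1/(\lambda\sqrt N)$. For $j\in S$ and a suitable sign,
\[
|u_j\mp u^*_{\pi(j)}|\le C\sqrt e\,\lambda^{-3/2}\le\sqrt e\,\lambda^{-2},\qquad|\kappa_j|\ge|\kappa^*_{\pi(j)}|/2 .
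\]
Also $r_j^3\ge c|\kappa_j/a_j|\ge c\lambda^2$. Therefore $(\theta,S)$ is $\lambda$-regular.

\emph{Counting cells.} Consider the matrix with rows $w_j\mp r_ju^*_{\pi(j)}$, $j\in S$. Its operator norm is at most $C$, and its squared Hilbert--Schmidt norm is at most $R^2e\lambda^{-4}N$. It is therefore the sum of a matrix of operator norm at most $\delta/4$ and a bounded matrix of rank at most $16R^2\lambda^2N$.

Define a cell by recording the following data.
\begin{itemize}
\item The set $S$, the map $\pi$ on $S$ and the signs, together with $a$ to within $1/d$, and $\E h$ and the $r_j$ to within $e$. This gives $\exp(O(N\log N))$ choices.
\item The matrix $W_{S^c}$ to within $e$, and the low rank matrix to within $\delta/4$, both in operator norm. This gives at most $(C/e)^{C\lambda P}$ choices.
\end{itemize}
For small $e$ the total is at most $\exp(\sqrt\lambda P)$, and the stated bounds hold within each cell.
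\end{proof}

\begin{proof}[Proof of Lemma \ref{fisher}]
(a) Put $o_j=\kappa_jv_j/r_j$. Since $v_j\perp w_j$, the degree $k$ component of $T_\theta V$ is the tensor
\[
\sum_{j\in S}k\operatorname{Sym}(o_j\otimes u_j^{\otimes(k-1)}).
\]
The $j$th summand has squared norm $k|o_j|^2$. Two different summands have inner product at most $k^2|o_i||o_j||u_i\cdot u_j|^{k-2}$ in absolute value. By regularity, for $i\in S$,
\[
\sum_{j\in S\setminus\{i\}}|u_i\cdot u_j|^{k-2}\le R^2\lambda^{k-6}.
\]
For small $\lambda$, this gives $\|T_\theta V\|^2\ge\sum_j|o_j|^2\ge c\lambda^2\|V\|_\HS^2/N$.

(b) By (a), $\xi(x)$ is the centered image of the matrix $(a_j\sigma'(w_j\cdot x)x^T)_{j\in S}$ under a linear map of norm at most $C\sqrt N/\lambda$. Hence the Jacobian of $\xi$ has operator norm at most $C\lambda^{-2}(\sqrt N+|x|)$. For $0\preceq A\preceq I$, the Poincar\'e inequality gives $\operatorname{Var}|A^{1/2}\xi|=O(N)=o(p)$. Thus $(\xi^TA\xi-\Tr A)/p\to0$ in probability, and this extends by linearity to all bounded $A$. The Marchenko--Pastur theorem, applied along arbitrary sequences of pairs, shows that $p^{-1}\E\Tr F(\Sigma)-\int Fd\rho_{p/M}\to0$ uniformly.

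For concentration, replace $\xi(x_n)$ by $0$ whenever $|\xi(x_n)|^2>2p$. Each sample is replaced with probability $o(1)$. So for any fixed $t'>0$ and large $d$, more than $t'p$ samples are replaced with probability at most $\exp(-M)$. By interlacing, replacing at most $t'p$ samples changes $p^{-1}\Tr F(\Sigma)$ by at most $t'$ times the variation of $F$. After the replacement, changing one sample changes $\Sigma$ by at most $4p/M$ in nuclear norm. It therefore changes $p^{-1}\Tr F(\Sigma)$ by at most $4\operatorname{Lip}(F)/M$. The bounded differences inequality completes the proof.
\end{proof}

\appendix
\section{Background}\label{back}

We use the Gaussian Poincar\'e and concentration inequalities and the bounded differences inequality \cite{BLM}, together with the following results.

\paragraph{Isoperimetry \cite{BLM}.} If a set has standard Gaussian measure at least $1/2$, its $t$-neighborhood has measure at least $1-\exp(-t^2/2)$.

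\paragraph{The Maurey--Pisier inequality \cite{P}.} For a locally Lipschitz integrable function $g$ of a standard Gaussian vector, $\E\exp(g-\E g)\le\E\exp(\pi^2|\nabla g|^2/8)$.

\paragraph{Bernstein's inequality \cite{BLM}.} Suppose $\E|Y|^m\le\nu(mK)^m$ for all integers $m\ge2$. Then the mean of $M$ independent copies of $Y$ is within $CK(\sqrt{\nu t}+t)$ of $\E Y$, except with probability $2\exp(-Mt)$.

\paragraph{Dudley's inequality \cite{V}.} Let a process have subgaussian increments for a metric with diameter $D$ and covering numbers $\mathcal N(u)$. Its oscillation is at most $C\int_0^D\sqrt{\log\mathcal N(u)}\,du+CtD$, except with probability $2\exp(-t^2)$.

\paragraph{Chatterjee's inequality \cite{C}.} For $g\in C^2$, the total variation distance between $g(x)$ and the normal law with the same mean and variance is at most $2\sqrt5\,\sup|\nabla g|\,\sup\|\nabla^2g\|_\op/\operatorname{Var}g$.

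\paragraph{The Marchenko--Pastur theorem \cite{Y}.} Suppose that $(\xi^TA\xi-\Tr A)/p\to0$ in probability for every sequence of complex $p\times p$ matrices $A$ of bounded operator norm. If $p/M\to\gamma\in(0,\infty)$, the spectral measure of the sample covariance matrix of $M$ independent copies of $\xi$ converges to $\rho_\gamma$ in probability. The continuous part of $\rho_\gamma$ has lower edge $(1-\sqrt\gamma)^2$, and
\begin{equation}\label{inv}
\gamma\int_{t>0}t^{-1}\,d\rho_\gamma(t)=\Gamma(1/\gamma).
\end{equation}

\end{document}
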